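# The Worst-Case Price of Stage-by-Stage Elimination in Active Sequential Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Decision-Maker (DM) that identifies one of $H$ hypotheses by discarding the others in stages. Each stage uses at most $b$ actions. Conditionally on the past, it may discard the true hypothesis with probability at most $\delta$. The case $b=1$ is the design principle of the multi-stage algorithm of Vershinin, Cohen, and Gurewitz.

For every finite instance with finite divergences, we determine the optimal mean number of samples in this class to first order as $\delta\to0$. We then show that its worst-case ratio to Chernoff's unrestricted optimum is
$$\tfrac12\ln^2(H/b)+O\big(\ln(H/b)\,\ln\ln(H/b)\big)$$
as $H/b\to\infty$, uniformly in $b$. The lower bound holds for unit-variance normal samples under the uniform prior, and for exponential samples under every prior. Single-action elimination can therefore always be brought within a factor $(\frac12+o(1))\ln^2H$ of the optimum, and in general no closer. A bounded worst-case loss requires $\Omega(H)$ actions per stage.

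## I. Introduction

In medical diagnosis, network monitoring, and fault isolation, a DM chooses which measurements to take in order to find the true state of a system. A natural way to organize this work is to run one examination, cross out the explanations it refutes, and move on. Every exclusion then rests on a single experiment and can be checked separately. This paper asks how many samples that convenience costs.

Sequential testing goes back to Wald [1] for two hypotheses and to Armitage [2] for several. Chernoff [3] introduced actions. His work and its extensions [4]–[6] show that, for error probability $\delta\to0$, the optimal delay under hypothesis $i$ is $(T_i+o(1))\ln(1/\delta)$. Here $T_i$ is the value of a linear program, whose solution may refute a hypothesis by adding up weak evidence from many actions.

Elimination algorithms take a different route. Gan, Jia, and Li [7] repeat one action per stage and obtain an $O(s^{-1}\log(H/\delta)\log H)$-approximation, where $s$ is the smallest nonzero divergence. Vershinin, Cohen, and Gurewitz [8] run a fresh Armitage test on one action in each stage and accelerate it by clustering. Their delay bound is $(H/\varepsilon)\log(H/\delta)$, where $\varepsilon$ is the clustering parameter. Their notion of asymptotic optimality is that the Average Bayes Risk (ABR) vanishes, which leaves its ratio to the optimal risk open. Their sequel [9] adds further algorithms and shows that selecting an optimal action sequence is NP-hard.

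Elimination need not cost anything to first order if likelihood ratios are accumulated over the whole run, as shown by Tirinzoni and Degenne [10] and Lin et al. [11]. To our knowledge, the cost of requiring each stage to justify its own eliminations has not been determined.

In this paper, we determine that cost as $\delta\to0$. We allow any clustering, any stopping rule, stages that discard nothing, and up to $b$ actions per stage. The DM may also use all earlier samples to plan the next stage. The optimal delay turns out to be the value of a covering problem, and we compute the worst-case ratio of this value to $T_i$, including its leading constant. Widening the stages helps slowly: going from one action to $\sqrt H$ actions per stage divides the asymptotic worst-case loss by only four.

The closest combinatorial result is the logarithmic gap between integral and fractional set cover. We use the greedy analysis of Lovász [12] and Chvátal [13]. Each layer of our hard instance is a random set system of the kind used in folklore gap examples (see [14, Sec. 5.2]). Our problem has a second logarithm because the DM also chooses how long to apply each action, and we force it to pay the set-cover gap at every scale of duration. The remaining difficulty is to show that pooling $b$ actions removes only $\ln b$ from each logarithm, even when $b$ is close to $H$.

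## II. System Model

### A. Notation

Logarithms are natural, and $L=\ln(1/\delta)$. For $1\le b\le H$ we write
$$K=H/b,\qquad \Lambda=\ln K .$$
Limits in $\delta$ are taken with the instance fixed. Constants in $O(\cdot)$ terms involving $\Lambda$ are absolute.

We use the standard Chernoff bound: if $X$ is a sum of independent $[0,1]$-valued variables with $\mathbb EX\ge\mu$, then
$$\mathbb P\big(X<(1-t)\mu\big)\le e^{-t^2\mu/2},\qquad 0<t<1. \tag{1}$$

### B. Model

An instance has $H\ge2$ hypotheses, a finite action set $\mathcal A$, and known densities $f_i^a$. Under hypothesis $i$, action $a$ returns an independent sample from $f_i^a$. Let $D_{ij}(a)$ be the Kullback–Leibler divergence $\mathcal D_{KL}(f_i^a\|f_j^a)$. We assume that every $D_{ij}(a)$ is finite, and that each pair $i\ne j$ has $D_{ij}(a)>0$ for some $a$. Both conditions follow from the assumptions of [8].

Let $N$ be the total number of samples and $p_e$ the error probability under a prior $\pi$ with positive entries. The ABR of [8] is $\frac{\delta}{H^2}\mathbb E[N]+p_e$.

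**Definition 1.** A strategy of *width $b$* runs in stages. A stage takes at least one sample, uses at most $b$ distinct actions, and ends at a stopping time. It then discards a possibly empty set of alive hypotheses. The strategy stops when one hypothesis remains and declares it. All choices may be randomized and may depend on the entire history.

The strategy is *$\delta$-safe* if, for every hypothesis $j$ and stage $r$, almost surely
$$\mathbb P_j\big(j\text{ is discarded in stage }r\mid\text{history before stage }r\big)\le\delta. \tag{2}$$

The unclustered algorithm of [8] has width one and is $\delta$-safe. Indeed, it discards $j$ only if some competitor's likelihood ratio against $j$, computed from the current stage, reaches $H/\delta$. Ville's inequality and a union bound give (2). The clustered version is covered whenever the per-stage guarantee stated in [8, Lemma 1] holds. Strategies that carry evidence between stages need not satisfy (2).

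**Definition 2.** Let $d$ be a nonnegative matrix with nonzero rows $d_j$. A vector $x\ge0$ *covers* row $j$ if $\langle x,d_j\rangle\ge1$. A *width-$b$ plan* is a finite list of nonnegative vectors, each with at most $b$ nonzero entries. It covers the rows that are covered by at least one of its vectors. The *cost* of a vector or plan is the sum of all its entries.

Let $D_i$ be the matrix $(D_{ij}(a))_{j\ne i,\,a\in\mathcal A}$. Define
$$T_i=\text{least cost of one unrestricted vector covering all rows of }D_i,$$
$$C_i(b)=\text{least cost of a width-}b\text{ plan covering all rows of }D_i .$$
Both minima exist. For the second, there are finitely many ways to partition the rows and choose supports, and each choice leaves a linear program.

The quantity $T_i$ is Chernoff's constant. Summing the vectors of a plan shows that $T_i\le C_i(b)$, and equality holds when $b\ge|\mathcal A|$. For example, if $D_i$ has rows $(2,1)$ and $(1,2)$, then $T_i=2/3$ and $C_i(1)=1$.

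## III. Sample Acquisition Policy

The policy first guesses the true hypothesis and then verifies the guess, following the two-phase idea of [4], [6]. Verification is split into stages according to a plan.

### A. Preprocessing Step: Per-Hypothesis Plans

For each $i$, fix a width-$b$ plan $x^i_1,x^i_2,\dots$ covering $D_i$. Assign each $j\ne i$ to one vector that covers it, and remove vectors that receive no hypothesis. Let $S^i_s$ be the set assigned to $x^i_s$. These sets play the role of clusters: their members are to be refuted together when the guess is $i$.

The plans may be optimal or *greedy*. The greedy plan repeatedly adds the vector with at most $b$ nonzero entries that has the least cost per newly covered row. For $b=1$, it suffices to try weight $1/D_{ij}(a)$ on action $a$ for each pair $(j,a)$ with $D_{ij}(a)>0$. The greedy plan is then computable in polynomial time.

### B. Multi-Staged Algorithm

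**Algorithm 1** (parameter $\epsilon\in(0,1)$). Start with all hypotheses alive. In round $k=1,2,\dots$, set $\gamma_k=\ln(2^k/\delta)$ and do the following.

1. For each action, run a stage of $\lceil\sqrt L\rceil$ samples that discards nothing. Let $g$ maximize the likelihood of these samples among all $H$ hypotheses.
2. For each vector $x^g_s$, run a stage that takes $\lceil(1+\epsilon)\gamma_kx^g_{s,a}\rceil$ samples of each action $a$. At its end, discard every alive $j\in S^g_s$ for which the Log-Likelihood Ratio (LLR) of $g$ against $j$, computed from this stage alone, is at least $\gamma_k$.

Hypotheses are discarded one at a time, and the algorithm stops as soon as only one is alive.

## IV. Analysis

We state the main result first.

**Theorem 1.**

(i) *Optimal delay.* For every instance, every $b\ge1$, and every $i$, any family of $\delta$-safe width-$b$ strategies satisfies
$$\liminf_{\delta\to0}\frac{\mathbb E_i[N]}{L}\ge C_i(b).$$
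Algorithm 1, with optimal plans and $\epsilon\to0$ slowly enough, attains this value for all $i$ simultaneously and has $p_e\le\delta$.

(ii) *Upper bound on the loss.* For every instance, every $1\le b\le H$, and every $i$,
$$C_i(b)\le\Big(\tfrac12\Lambda^2+2\Lambda\ln(2\Lambda+6)+2\Lambda+7\Big)T_i .$$

(iii) *Matching lower bound.* There are absolute constants $c$ and $\Lambda_0$ such that the following holds for all $H$ and $b$ with $\Lambda\ge\Lambda_0$. Some instance with $H$ hypotheses and scalar unit-variance normal samples satisfies
$$\sum_iC_i(b)\ge\big(\tfrac12\Lambda^2-c\Lambda\ln\Lambda\big)\sum_iT_i .$$
Moreover, some instance with $H$ hypotheses and exponential samples satisfies $C_i(b)\ge(\frac12\Lambda^2-c\Lambda\ln\Lambda)T_i$ for every $i$.

Part (i) follows from Lemmas 1 and 2, and part (ii) from Lemma 3. Part (iii) rests on Lemma 4 and is completed in Appendices B and C.

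**Lemma 1.** Fix $i$ and $\epsilon\in(0,1/3)$. Uniformly over $\delta$-safe width-$b$ strategies, $\mathbb P_i\big(N<(1-3\epsilon)C_i(b)L\big)\to0$ as $\delta\to0$.

*Proof.* Put $\bar n=\lceil C_i(b)L\rceil$. Let $N_r$ be the time at which stage $r$ ends, with $N_0=0$. Let $Z_j(n)$ be the LLR of $i$ against $j$ from the first $n$ samples, and let $A_t$ be the action at time $t$. We exclude three events.

First, by (2), hypothesis $i$ is discarded during the first $\bar n$ stages with $\mathbb P_i$-probability at most $\bar n\delta\to0$.

Second, let $E_{rj}$ be the event that $j$ is discarded in stage $r$ while $Z_j(N_r)-Z_j(N_{r-1})\le(1-\epsilon)L$. A change of measure, followed by (2), gives
$$\mathbb P_i(E_{rj})=\mathbb E_j\big[e^{Z_j(N_r)}\mathbf 1_{E_{rj}}\big]\le e^{(1-\epsilon)L}\,\delta\;\mathbb E_j\big[e^{Z_j(N_{r-1})}\mathbf 1\{\text{stage }r\text{ starts}\}\big]\le\delta^{\epsilon}.$$
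The union of these events over $r\le\bar n$ and $j\ne i$ has probability at most $H\bar n\delta^\epsilon\to0$.

Third, realize the samples of each action as an i.i.d. list that the strategy reads in order. Apply the strong law of large numbers to each of the finitely many lists. With probability tending to one, whatever the strategy,
$$\Big|Z_j(n)-\sum_{t\le n}D_{ij}(A_t)\Big|\le\epsilon L\qquad\text{for all }j\ne i\text{ and }n\le\min(N,\bar n).$$

Suppose that $N\le\bar n$ and none of the three exceptional events occurs. There are at most $\bar n$ stages, and every $j\ne i$ is discarded in some stage $r$. If that stage takes $n_{r,a}$ samples of action $a$, then
$$\sum_an_{r,a}D_{ij}(a)\ge(1-3\epsilon)L.$$
The vectors $n_r/((1-3\epsilon)L)$ thus form a width-$b$ plan covering $D_i$. Hence $N\ge(1-3\epsilon)C_i(b)L$. ∎

**Lemma 2.** Algorithm 1 has width $b$, is $\delta$-safe, and errs with probability at most $\delta$ under each hypothesis. If the plan for $i$ costs $C$, then $\mathbb E_i[N]\le(1+\epsilon)CL+o(L)$.

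*Proof.* The width is at most $b$ by construction. Under hypothesis $j$, and given the past, the likelihood ratio of $g$ against $j$ in a stage has mean one. By Markov's inequality, a stage of round $k$ discards $j$ with conditional probability at most $2^{-k}\delta$. Each round tests $j$ at most once, so summing over $k$ gives the error bound.

Under hypothesis $i$, call a round *good* if $g=i$ and all the LLRs it prescribes would reach $\gamma_k$. A good round terminates the algorithm. The guess is correct with probability tending to one. When $g=i$, each tested LLR has mean at least $(1+\epsilon)\gamma_k$. Since $\gamma_k\ge L$, the weak law bounds the conditional probability that a round is not good by some $\phi_\delta\to0$, uniformly in $k$.

For $L\ge1$, round $k$ takes at most $B(L+k)$ samples, where $B$ depends only on the instance and the plans. A good first round takes at most $(1+\epsilon)CL+o(L)$ samples. All other contributions to $\mathbb E_i[N]$ total at most
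$$\phi_\delta B(L+1)+\sum_{k\ge2}\phi_\delta^{k-1}B(L+k)=o(L).\qquad∎$$

Next we compare plans with Chernoff's allocation. We use the fact that a linear program with at most $b$ covering constraints has a basic optimal solution with at most $b$ nonzero entries.

**Lemma 3.** The bound of Theorem 1(ii) holds. In addition, for $b=1$ the greedy plan costs at most $T_i\sum_{m=1}^{H-1}h_m/m$, where $h_m=\sum_{k\le m}1/k$.

*Proof.* Scale $d=D_i$ so that $T_i=1$. There is then a probability vector $w$ with $\langle w,d_j\rangle\ge1$ for all $j$.

Suppose $m>b$ rows are uncovered, and let $J$ be uniform among them. Among vectors with at most $b$ nonzero entries, let $\rho$ be the largest ratio of the covered fraction of these rows to the cost. With $\ell=\ln(m/b)$, we claim that
$$1/\rho\le G(\ell):=\ell+2+2\ln(2\ell+6). \tag{3}$$

We may assume $\rho<1$. All entries of the uncovered rows are then below $m$, since otherwise one row could be covered at cost $1/m$. For any probability vector $v$ with at most $b$ nonzero entries, the vector $v/t$ shows that $\mathbb P(\langle v,d_J\rangle\ge t)\le\rho/t$.

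Draw $a_1,\dots,a_b$ from $w$, independently of each other and of $J$. Put $Y=d_{Ja_1}$ and $V=\frac1b\sum_sd_{Ja_s}$. Both variables obey the tail bound $\rho/t$, so
$$\mathbb E(Y-b)^+\le\int_b^m\frac\rho t\,dt=\rho\ell,\qquad \mathbb E\min(V,1)\le\int_0^1\min\Big(1,\frac\rho t\Big)dt=\rho\Big(1+\ln\frac1\rho\Big). \tag{4}$$

Now condition on $J=j$. Let $z_s=\min(d_{ja_s},b)/b\in[0,1]$ and $\mu=b\,\mathbb Ez_1$. Since $\min(V,1)\ge1-\prod_s(1-z_s)$,
$$\mathbb E[\min(V,1)\mid J=j]\ge1-e^{-\mu}\ge\tfrac12\min(\mu,1).$$
Also, $\langle w,d_j\rangle\ge1$ implies $1\le\min(\mu,1)+\mathbb E[(Y-b)^+\mid J=j]$.

Averaging over $j$ and using (4), we find that $y=1/\rho$ satisfies $y\le\ell+2+2\ln y$. The inequality $2\ln y\le y/2+1$ gives $y\le2\ell+6$. Substituting this into the logarithm proves (3).

Define $F(t)=G(\ln(t/b))/t$ for $t\ge b$, and $F(t)=G(0)/b$ for $t<b$. Since $G'<G$, the function $F$ is nonincreasing. By (3), a greedy step that covers $k$ of $m>b$ rows costs at most $kF(m)\le\int_{m-k}^mF$. Once at most $b$ rows remain, a basic solution covers them at cost at most one. Therefore
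$$C_i(b)\le1+\int_0^HF=1+G(0)+\int_0^\Lambda G\le7+\tfrac12\Lambda^2+2\Lambda+2\Lambda\ln(2\Lambda+6).$$

Finally, let $b=1$ and $m\ge1$. On the uncovered rows, the $k$-th largest entry of any column is at most $\rho m/k$. Every column therefore has average at most $\rho h_m$, while the existence of $w$ shows that some column has average at least one. The greedy cost per row is thus at most $h_m/m$. This is nonincreasing in $m$, and summing gives the claim. ∎

The next lemma shows that this analysis is tight. It tolerates some uncovered rows, which we need in order to realize the matrix with normal samples.

**Lemma 4.** If $\Lambda$ exceeds an absolute constant, there is a nonnegative matrix $d$ with at most $H/\Lambda^{12}$ rows such that:

(a) every row has average at least one;

(b) every width-$b$ plan that covers all but at most $b\Lambda^3$ rows costs at least
$$W:=\tfrac12(1-5/\Lambda)(\Lambda-25\ln\Lambda)^2 .$$

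*Proof Sketch.* The full proof is in Appendix A. The rows form layers indexed by a density $p$, roughly between $1/H$ and $1/b$. In layer $p$, an entry equals $1/p$ with probability $p$ and is zero otherwise. Because $pb$ is small, a row rarely benefits from two actions of the same stage. Covering the layer then requires about $p^{-1}\ln(pH)$ actions of weight at least about $p$. Integrating this count over $p$ gives $\frac12\ln^2(H/b)$.

Theorem 1 transfers to the risk criterion of [8].

**Corollary 1.** Fix an instance and a prior. As $\delta\to0$, the least ABR among $\delta$-safe width-$b$ strategies, divided by the least ABR among all strategies, tends to
$$\frac{\sum_i\pi_iC_i(b)}{\sum_i\pi_iT_i}.$$
For $\Lambda\ge\Lambda_0$, the supremum of this limit over instances and priors with $H$ hypotheses is $\frac12\Lambda^2+O(\Lambda\ln\Lambda)$. The same holds when restricted to unit-variance normal instances with the uniform prior.

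*Proof.* Since $\delta=o(\delta L)$, Theorem 1(i) shows that the numerator is $(1+o(1))\frac{\delta L}{H^2}\sum_i\pi_iC_i(b)$. Taking $b=|\mathcal A|$ bounds the denominator above by the same expression with $T_i$ in place of $C_i(b)$.

Conversely, a strategy with ABR of order $\delta L$ has error at most $\delta'=O(\delta L)$ under each hypothesis. After adding at most one sample, it is a single $\delta'$-safe stage of width $|\mathcal A|$. Since $\ln(1/\delta')\sim L$, Theorem 1(i) gives the matching lower bound. The remaining claims follow from parts (ii) and (iii). ∎

## V. Numerical Results

We evaluate the bounds for $b=1$. The numbers come from formulas, not simulations.

Consider $H$ actions with unit-variance normal samples, where action $a$ has mean $\sqrt2$ under hypothesis $a$ and mean zero otherwise. Here $T_i=C_i(1)=1$. The algorithm of [8] tests the hypotheses one after another, spending $(1+o(1))L$ samples on each. Under the uniform prior, its ratio to the optimum tends to $(H+1)/2-1/H$. In contrast, Lemma 3 bounds the ratio for Algorithm 1 on every instance.

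| Worst-case ratio as $\delta\to0$ | $H=16$ | $H=100$ | $H=1000$ |
|---|---|---|---|
| Algorithm of [8] | $\ge8.4$ | $\ge50.4$ | $\ge500$ |
| Algorithm 1, greedy plans, $\epsilon\to0$ | $\le6.3$ | $\le14.3$ | $\le28.9$ |

Theorem 1(iii) shows that no $\delta$-safe width-one strategy can improve the leading term of the second row as $H\to\infty$. We have not optimized $\Lambda_0$, so that lower bound is not informative at the sizes in the table.

## Appendix: Miscellaneous Proofs

Throughout, $\Lambda$ exceeds a sufficiently large absolute constant and $\eta=1/\Lambda$. Note that $H\ge K=e^\Lambda$.

### A. Proof of Lemma 4

We will take a union bound over plans. To make it uniform in $b$, we first bound the number of vectors in a plan in terms of $K$ alone.

**Proposition 1.** Any $n$ rows covered by a width-$b$ plan are covered by a width-$b$ plan of no greater cost with at most $2n/b+1$ vectors.

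*Proof.* Assign each row to one vector that covers it. Suppose two vectors each have at most $b/2$ assigned rows. Their sum covers all these rows, so a basic optimal solution for them costs no more and has at most $b$ nonzero entries. Replace the two vectors by it. When this is no longer possible, all vectors but at most one have more than $b/2$ assigned rows. ∎

**Step 1: the random matrix.** Put $\Lambda'=\Lambda-25\ln\Lambda$ and $p_l=e^{-\eta l}/(b\Lambda^3)$. There is one layer for each integer $l$ with $0\le\eta l\le\Lambda'$, so there are at most $\Lambda^2$ layers. Each layer's density $p=p_l$ satisfies
$$pb\le\Lambda^{-3},\qquad \ln\big(pH/\Lambda^{22}\big)=\Lambda'-\eta l\ge0. \tag{5}$$

The matrix has $H$ columns, and each layer has $R=\lfloor H/\Lambda^{14}\rfloor\ge H/(2\Lambda^{14})$ rows. A row of density $p$ is $\xi/p$, where $\xi$ has independent Bernoulli($p$) entries. All rows are independent.

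Call a row *thin* if its average is below $1-\eta$. By (1) and (5), this has probability at most $e^{-\eta^2pH/2}\le K^{-2}$. The expected number of thin rows is at most $HK^{-2}=b/K$. With probability at least $1-1/K$, there are therefore fewer than $b$ of them.

**Step 2: a fixed discretized plan.** Fix a layer of density $p$ and put $u=p/\Lambda^4$. A *grid plan* for this layer is a width-$b$ plan $y=(y_s)$ with $\lfloor3K\rfloor$ vectors, some possibly zero, whose entries are multiples of $u$ and whose cost is at most $3\Lambda^2$.

Let $Q=\lfloor3\Lambda^6/p\rfloor$, and note that $Q\ge b$. The number of grid plans is at most
$$\binom{\lfloor3K\rfloor H+Q}{Q}\le\big(e(1+3K^2)\big)^Q\le\exp(9\Lambda^7/p). \tag{6}$$

Say that $y$ *reaches* the row $\xi/p$ if $\langle y_s,\xi\rangle\ge(1-\eta)p$ for some $s$. Call column $a$ *heavy* if $y_{s,a}\ge(1-\eta)p$ for some $s$, and *light* otherwise. Suppose that $y$ has at most
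$$k_p:=\frac{1-\eta}{p}\ln\frac{pH}{\Lambda^{22}}$$
heavy columns. Since $p\le\eta$, a random row vanishes on all of them with probability at least
$$(1-p)^{k_p}\ge e^{-pk_p/(1-p)}\ge\frac{\Lambda^{22}}{pH}.$$

If such a row is nevertheless reached by $y_s$, it is nonzero on at least two light columns in the support of $y_s$. In that case
$$U:=\sum_s\ \sum_{\substack{a\ne a'\text{ light}\\ a,a'\in\operatorname{supp}y_s}}y_{s,a}\,\xi_a\xi_{a'}\ \ge\ (1-\eta)p,$$
where the inner sum is over ordered pairs. But $\mathbb EU\le3\Lambda^2bp^2\le3p/\Lambda$ by (5). Markov's inequality gives $\mathbb P(U\ge(1-\eta)p)\le1/2$.

The variable $U$ depends only on the light columns, so it is independent of the heavy ones. Each row of the layer is therefore unreached with probability at least $\Lambda^{22}/(2pH)$.

**Step 3: all discretized plans.** For the fixed plan of Step 2, the expected number of unreached rows in the layer is at least $\Lambda^8/(4p)$. By (1), fewer than $\Lambda^8/(8p)$ rows are unreached with probability at most $\exp(-\Lambda^8/(32p))$. By (6), the union of these events over all such grid plans and all layers has probability at most
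$$\Lambda^2\exp(9\Lambda^7-\Lambda^8/32)<1/2.$$

We can thus fix a matrix with fewer than $b$ thin rows and with the following property in every layer:

> $(*)$ A grid plan that leaves fewer than $\Lambda^8/(8p)$ rows of the layer unreached has more than $k_p$ heavy columns.

**Step 4: arbitrary plans.** Let $x=(x_s)$ be a width-$b$ plan that covers all but at most $2b\Lambda^3$ rows of this matrix. We claim that
$$\operatorname{cost}(x)\ge\tfrac12(1-4\eta)\Lambda'^2. \tag{7}$$
We may assume $\operatorname{cost}(x)\le\Lambda^2$. By Proposition 1, we may also assume that $x$ has at most $2K+1\le\lfloor3K\rfloor$ vectors. This same $x$ is used for all layers.

Fix a layer. Round each entry of $x$ independently to an adjacent multiple of $u$, preserving its mean, as in randomized rounding [15]. Call the result $y$. Zero entries stay zero, so $y$ has width $b$.

Suppose $x_s$ covers the row $\xi/p$. Then $\langle y_s,\xi\rangle/u$ is a sum of independent Bernoulli variables, some equal to one surely, with mean at least $p/u=\Lambda^4$. By (1), $y$ fails to reach that row with probability at most $e^{-\Lambda^2/2}\le K^{-2}$.

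By Markov's inequality, $b$ or more covered rows are lost in this way with probability at most $1/K$. Likewise, $\operatorname{cost}(y)>3\Lambda^2$ with probability at most $1/3$. Some outcome $y$ is therefore a grid plan that leaves at most
$$2b\Lambda^3+b\le3/p<\Lambda^8/(8p)$$
rows of the layer unreached.

By $(*)$, this $y$ has more than $k_p$ heavy columns. Each of them satisfies $\max_sx_{s,a}\ge(1-\eta)p-u\ge(1-2\eta)p$. Writing $\nu(t)=|\{a:\max_sx_{s,a}\ge t\}|$, we have shown that $\nu((1-2\eta)p_l)\ge k_{p_l}$ for every layer $l$. Since $\nu$ is nonincreasing,
$$\begin{aligned}
\operatorname{cost}(x)&\ge\int_0^\infty\nu(t)\,dt\ge(1-2\eta)\sum_l(p_l-p_{l+1})k_{p_l}\\
&=(1-2\eta)(1-\eta)(1-e^{-\eta})\sum_{0\le\eta l\le\Lambda'}(\Lambda'-\eta l).
\end{aligned}$$
The last sum is at least $\Lambda'^2/(2\eta)$, and $1-e^{-\eta}\ge\eta(1-\eta)$. This proves (7).

**Step 5: normalization.** Obtain $d$ by deleting the thin rows and dividing all entries by $1-\eta$. Then $d$ has at most $\Lambda^2R\le H/\Lambda^{12}$ rows and satisfies (a). If $x$ covers all but at most $b\Lambda^3$ rows of $d$, then $x/(1-\eta)$ covers all but at most $2b\Lambda^3$ rows of the original matrix. By (7), $\operatorname{cost}(x)\ge\frac12(1-5\eta)\Lambda'^2=W$. ∎

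Deleting zero columns preserves (a) and (b), so we assume below that $d$ has none.

### B. Proof of Theorem 1(iii): Normal Samples

Say that a hypothesis has *level* $v$ under an action if its sample is $\mathcal N(\sqrt{2v},1)$. The divergence between levels $v$ and $0$ is $v$ in both directions.

One hard hypothesis is not enough under the uniform prior. We need many, and the actions that tell them apart must not help to refute their difficult competitors. We arrange this with the polynomial set system of Kautz and Singleton [16].

Let $q$ be the power of two in $[\Lambda^5,2\Lambda^5)$, and let $M=\lfloor K/2\rfloor$. There are at least $e^\Lambda\ge M$ polynomials of degree at most $\Lambda$ over $\mathbb F_q$. Choose $M$ of them, and let $\Gamma_1,\dots,\Gamma_M\subset\mathbb F_q^2$ be their graphs. Then $|\Gamma_i|=q$, and $|\Gamma_i\cap\Gamma_{i'}|\le\Lambda$ for $i\ne i'$.

**Hypotheses.** There are three kinds:

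- $M$ *centers* $i=1,\dots,M$.
- A *decoy* $(z,j)$ for every $z\in\mathbb F_q^2$ and every row $j$ of $d$. There are at most $q^2H/\Lambda^{12}\le H/\Lambda$ decoys.
- Enough *fillers* to bring the total to $H$.

**Actions.** All levels not specified below are zero.

- For each column $a$ of $d$, a *main* action gives each decoy $(z,j)$ level $d_{ja}$.
- For each center $i$, an *address* action gives level $\Lambda$ to $i$ and to all decoys $(z,j)$ with $z\in\Gamma_i$.
- Each decoy has a *private* action that gives it level $b$. Each filler has one that gives it level $H$.

**The unrestricted optimum.** Private actions show that Chernoff's constant is at most $1/b$ for a decoy and at most $1/H$ for a filler. For a center, unit weight spread evenly over the main actions covers all decoys, by Lemma 4(a). Weight $1/\Lambda$ on its address action covers the other centers and the fillers. In particular, all hypotheses are distinguishable, and
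$$\sum_{\text{all }i}T_i\le M(1+\eta)+\frac K\Lambda+1=M\big(1+O(\eta)\big). \tag{8}$$

**Width-$b$ plans.** Fix a center $i$, and suppose a width-$b$ plan of cost at most $\Lambda^2$ covers $D_i$. Let $w_{i'}$ be its total weight on the address action of $i'$.

For $z\in\Gamma_i$, the address action of $i$ does not separate $i$ from any decoy $(z,j)$. In any one vector of the plan, the other address actions contribute at most
$$\Lambda\sum_{i'\ne i}w_{i'}\mathbf 1\{z\in\Gamma_{i'}\}$$
towards covering $(z,j)$. The average of this quantity over $z\in\Gamma_i$ is at most $\Lambda\cdot\Lambda^2\cdot\Lambda/q\le\eta$. Fix a $z\in\Gamma_i$ for which it is at most $\eta$.

At most $b\Lambda^3$ decoys have total weight above $\eta/b$ on their private action. Every other decoy $(z,j)$ receives at most $\eta$ from private actions. It therefore receives at least $1-2\eta$ from the main actions of the vector that covers it.

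Restrict the plan to the main actions and divide it by $1-2\eta$. The result covers all but at most $b\Lambda^3$ rows of $d$, so by Lemma 4(b) the original plan costs at least $(1-2\eta)W$. Plans of cost above $\Lambda^2$ satisfy this bound as well. Hence $C_i(b)\ge(1-2\eta)W$ for every center, and (8) gives
$$\frac{\sum_iC_i(b)}{\sum_iT_i}\ge\big(1-O(\eta)\big)W=\tfrac12\Lambda^2-O(\Lambda\ln\Lambda).\qquad∎$$

This instance satisfies assumptions (A1)–(A3) of [8], with $c_1=c_2$. Multiplying all means by a common factor leaves the ratio unchanged, so the means may be taken in $[0,1]$.

### C. Proof of Theorem 1(iii): Exponential Samples

For each $i$, fix a map $r_i$ from the other $H-1$ hypotheses onto the rows of $d$. Let $\kappa$ be large. For every $i$ and every column $a$, introduce an action $(i,a)$. Its sample is exponential, with rate $1$ under hypothesis $i$ and rate $\sqrt\kappa+\kappa\,d_{r_i(j),a}$ under each $j\ne i$.

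The divergence from rate $\lambda$ to rate $\lambda'$ is $\lambda'/\lambda-1-\ln(\lambda'/\lambda)$. As $\kappa\to\infty$ with $d$ fixed, we therefore have
$$D_{ij}(i,a)/\kappa\to d_{r_i(j),a}.$$
Under an action $(i',a)$ with $i'\ne i$, hypothesis $i$ has rate at least $\sqrt\kappa$, and all rates lie between $1$ and $O(\kappa)$. Hence $D_{ij}(i',a)=O(\sqrt\kappa)$.

It follows that $D_i/\kappa$ converges to the matrix $d$ with repeated rows and additional zero columns. Choose $\kappa$ so that, for every $i$, all entries are within $\Lambda^{-3}$ of their limits.

Lemma 4(a) then gives $\kappa T_i\le(1-\Lambda^{-3})^{-1}$. A width-$b$ plan of cost at most $\Lambda^2$ that covers $D_i/\kappa$ also covers the limit matrix after division by $1-\eta$. Lemma 4(b) gives $\kappa C_i(b)\ge(1-\eta)W$. Thus, for every $i$,
$$\frac{C_i(b)}{T_i}\ge(1-\Lambda^{-3})(1-\eta)W=\tfrac12\Lambda^2-O(\Lambda\ln\Lambda).\qquad∎$$
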